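# Optimal deterministic schemes for computing the proximity operator of a sum of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately a deterministic method can compute the proximity operator of a sum of $n\ge2$ convex functions from $T$ evaluations of their individual proximity operators. The dimension is unrestricted, and the dual problem is assumed to have a solution of given size. We introduce a variant of Dykstra's algorithm which accepts any prescribed order of evaluation. For suitable parameters, its worst-case error is exactly the smallest possible for that order. If the order is free and a dual solution has norm at most $R$, accuracy $\varepsilon$ costs $\sqrt{(n^3-n)/12}\,R/\varepsilon$ evaluations, up to an additive term at most $n$, and the cyclic order achieves this. If instead the blocks of a dual solution are bounded by $R_1\ge\dots\ge R_n$, the optimal error is of order $(\sum_{i\ge2}\sqrt{R_i})^2/T$ for $T\ge n$.

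## 1 Introduction

We consider the computation of

$$z^*=\arg\min_{z\in\mathcal X}\ \sum_{i=1}^n g_i(z)+\frac12|z-z^0|^2, \tag{1}$$

where $\mathcal X$ is a real Hilbert space and $n\ge2$. The $g_i$ are proper convex lsc functions, known only through the operators $\operatorname{prox}_{\tau g_i}=(I+\tau\partial g_i)^{-1}$, $\tau>0$. The dual problem is to minimize

$$\mathcal E(x)=\sum_{i=1}^n\big(g_i^*(x_i)-\langle x_i,z^0\rangle\big)+\frac12\Big|\sum_{i=1}^nx_i\Big|^2. \tag{2}$$

We assume throughout that there is a *multiplier*, that is, a family $x^*=(x_i^*)$ with

$$x_i^*\in\partial g_i(z^*),\qquad \sum_{i=1}^n x_i^*=z^0-z^*. \tag{3}$$

It minimizes (2), and $\mathcal E(x)-\mathcal E(x^*)\ge\frac12|z^0-\sum_ix_i-z^*|^2$ for all $x$.

Cyclic block minimization of (2) is Dykstra's algorithm [3]. Chambolle and Pock [6] showed that for two blocks it can be accelerated by the extrapolation of FISTA [2], with a better guarantee than accelerated parallel descent. They extended this to pairwise interactions, which do not include (2) when $n\ge3$. Their work raises three questions. Does treating the functions one after the other remain an advantage for larger $n$? In which order should they be treated? And how fast can such a method be?

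We answer these questions for deterministic methods. At step $t$, a *method* chooses an index $i_t$, a step $\tau_t>0$ and a point $v_t$, as arbitrary functions of $z^0$ and of the previous answers. It then receives $\operatorname{prox}_{\tau_tg_{i_t}}(v_t)$. After $T$ steps it returns a point, and its *error* is the distance from this point to $z^*$. The *optimal error* on a class of problems is the infimum, over all methods, of the worst error on the class. In the lower bounds $\mathcal X$ is infinite-dimensional; for the three theorems, dimension $2T+1$ is enough.

Our scheme has the form

$$z^t=\operatorname{prox}_{\tau_tg_{i_t}}\big(z^{t-1}+\tau_tx_{i_t}^{t-1}\big),\qquad x_j^t=x_j^{t-1}+\nu_j^{t-1}(z^{t-1}-z^t)\quad(1\le j\le n), \tag{4}$$

with scalars satisfying $\sum_j\nu_j^{t-1}=1$. Dykstra's algorithm takes $\tau_t=1$ and puts the whole correction on block $i_t$. We spread the correction over all blocks, with coefficients of both signs. The results are as follows.

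- **Every order can be used optimally.** For each prescribed sequence $i_1,\dots,i_T$ and each weighted Euclidean bound on $x^*$, a scheme (4) attains exactly the optimal error among the methods which follow that sequence (Theorem 1).

- **The sharp complexity.** If $\sum_i|x_i^*|^2\le R^2$ and the order may be chosen adaptively, then for $T\ge n$ the optimal error lies between
$$\sqrt{\frac{n^3-n}{12}}\ \frac{R}{T+n/3}\qquad\text{and}\qquad\sqrt{\frac{n^3-n}{12}}\ \frac{R}{T-n+1}$$
(Theorem 2). The upper bound comes from the cyclic order, with explicit coefficients. No parallel method reaches this asymptotic constant (Proposition 3).

- **Functions of different sizes.** If $|x_i^*|\le R_i$ with $R_1\ge\dots\ge R_n>0$, and $T\ge n$, the optimal error is $(\sum_{i\ge2}\sqrt{R_i})^2/T$ up to absolute constants (Theorem 3). Methods which visit all functions equally often can be worse by a factor of order $n$.

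The closest lower bounds are those of Woodworth and Srebro [23]. For sums of functions with a common Lipschitz constant, and accuracy measured by the objective, they found the order of magnitude of the number of proximal evaluations. For deterministic methods it corresponds to the order $n^{3/2}R/\varepsilon$ above. They also showed that randomization improves the dependence on $n$ (see also [13]), so the restriction to deterministic methods matters.

Exact complexities are known for smooth minimization [10, 16] and for composite problems with two terms [14, 22]. For two proximity operators, varying steps give an $O(1/T)$ error [5, 9], and an optimal leading constant is obtained in [7]. We know of no such result for three or more, where the order of evaluation becomes part of the problem. The idea of obtaining a method and its worst instance from a pair of dual programs comes from performance estimation [11, 12]. The adversarial choice of orthogonal directions goes back to [19].

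The acceleration of Dykstra's algorithm is discussed in [20]. An accelerated cyclic method based on gradient extrapolation is given in [18], while [15] gives numerical evidence that the usual randomized acceleration loses its rate in cyclic order. Other algorithms for the resolvent of a sum appear in [1, 8]. The stationary splittings of [21, 4], in which each resolvent communicates with all the others, guided the form of (4). Evaluating different terms at different frequencies is the principle of [17, 24].

Section 2 derives a descent rule for (4) and applies it to the cyclic order. Section 3 proves the matching lower bounds. Section 4 treats functions of different sizes, and then the splitting of the total variation into chains.

## 2 A descent rule for arbitrary orders

### 2.1 The scheme

Fix weights $w_j>0$, and let $W=\sum_jw_j$ and $\|x\|_w^2=\sum_j|x_j|^2/w_j$. Fix also an order $i_1,\dots,i_T$ and numbers $\lambda_1,\dots,\lambda_T\ge0$. We set

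$$\Lambda_j^t=\sum_{s\le t,\ i_s=j}\lambda_s,\qquad \alpha(\Lambda)=\max_{\mu\in\mathbb R}\Big\{2\mu-\sum_{j}w_j(\Lambda_j-\mu)^2\Big\},\qquad \alpha_t=\alpha(\Lambda^t). \tag{5}$$

The function $\alpha$ is a concave quadratic. We call $\lambda$ *admissible* if $\alpha_t\ge0$ for all $t$.

For $\Lambda=\Lambda^t$ the maximum in (5) is reached at $\mu_t=(1+\sum_jw_j\Lambda_j^t)/W$. Let $\nu_j^t=w_j(\mu_t-\Lambda_j^t)$. Then

$$\sum_j\nu_j^t=1,\qquad \alpha_t=2\mu_t-\|\nu^t\|_w^2,\qquad \nu^0_j=\frac{w_j}{W},\qquad \alpha_0=\frac1W.$$

Define $d^i_j=w_i(\delta_{ij}-w_j/W)$ and $\pi_i=d_i^i>0$. For any family $(e_j)$,

$$\sum_jd_j^i=0,\qquad \sum_j\frac{d_j^ie_j}{w_j}=e_i-\frac{w_i}{W}\sum_je_j,\qquad\|d^i\|_w^2=\pi_i. \tag{6}$$

With $i=i_t$, this gives

$$\nu^t=\nu^{t-1}-\lambda_td^i,\qquad \alpha_t=\alpha_{t-1}+2\lambda_t\nu_i^{t-1}-\lambda_t^2\pi_i. \tag{7}$$

Let $\lambda$ be admissible. The scheme starts from $z^0$ and $y_j^0=\nu_j^0z^0$. If $\lambda_t=0$, step $t$ changes nothing. Otherwise, with $i=i_t$, it computes

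$$\begin{cases}\sigma_t=\nu_i^{t-1}+\alpha_{t-1}/\lambda_t,\\[2pt] z^t=\operatorname{prox}_{g_i/\sigma_t}\Big(\dfrac{y_i^{t-1}+(\alpha_{t-1}/\lambda_t)\,z^{t-1}}{\sigma_t}\Big),\\[6pt] y_j^t=y_j^{t-1}-\lambda_td_j^i\,z^t\qquad(1\le j\le n).\end{cases} \tag{8}$$

This is well defined, because (7) gives

$$2\lambda_t\sigma_t=\alpha_{t-1}+\alpha_t+\lambda_t^2\pi_i>0. \tag{9}$$

In the variables $x_j^t=y_j^t-\nu_j^tz^t$, the scheme is (4) with $x^0=0$ and $\tau_t=1/\sigma_t$. One can store $y_j=w_j(Y-U_j)$ and update only $Y\leftarrow Y+\lambda_tw_iz^t/W$ and $U_i\leftarrow U_i+\lambda_tz^t$. A step then costs one proximity operator and a number of vector operations independent of $n$.

### 2.2 The descent rule

Let $x^*$ be a multiplier, and put

$$p^t=z^t-z^*,\qquad e_j^t=y_j^t-x_j^*-\nu_j^tz^*.$$

Since $\sum_jy_j^t=z^0$, we have $\sum_je_j^t=0$. Consider a step with $\lambda_t>0$ and $i=i_t$. By (7) and (8), $e^t=e^{t-1}-\lambda_td^ip^t$, so (6) yields

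$$\|e^t\|_w^2=\|e^{t-1}\|_w^2-2\lambda_t\langle e_i^{t-1},p^t\rangle+\lambda_t^2\pi_i|p^t|^2. \tag{10}$$

The vector $\xi=y_i^{t-1}+(\alpha_{t-1}/\lambda_t)z^{t-1}-\sigma_tz^t$ belongs to $\partial g_i(z^t)$. By the choice of $\sigma_t$,

$$\xi-x_i^*=e_i^{t-1}+\frac{\alpha_{t-1}}{\lambda_t}p^{t-1}-\sigma_tp^t.$$

Monotonicity of $\partial g_i$ gives $\langle\xi-x_i^*,p^t\rangle\ge0$. Inserting this in (10) and using (9),

$$\|e^t\|_w^2\le\|e^{t-1}\|_w^2-(\alpha_{t-1}+\alpha_t)|p^t|^2+2\alpha_{t-1}\langle p^{t-1},p^t\rangle .$$

As $\alpha_{t-1}\ge0$, we obtain the descent rule

$$\|e^t\|_w^2+\alpha_t|p^t|^2\le\|e^{t-1}\|_w^2+\alpha_{t-1}|p^{t-1}|^2. \tag{11}$$

Finally $e_j^0=(w_j/W)p^0-x_j^*$ and $\sum_jx_j^*=p^0$, so that $\|e^0\|_w^2+\alpha_0|p^0|^2=\|x^*\|_w^2$. We have proved:

**Proposition 1.** *For every order, every admissible $\lambda$ and every multiplier $x^*$, the scheme (8) satisfies*
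$$\alpha_t\,|z^t-z^*|^2\le\|x^*\|_w^2\qquad(0\le t\le T).$$

**Remark 1.** Only monotonicity was used. Proposition 1 therefore holds for the resolvent of a sum of maximal monotone operators, whenever the analogue of (3) has a solution.

### 2.3 The cyclic order

Take $w_j=1$ and $i_t\equiv t \pmod n$, and let

$$c=c_n=\frac{n^3-n}{12},\qquad L_s=\frac{\max(s,0)^2}{2c}.$$

We first check that $\lambda_t=L_t-L_{t-n}$ is admissible. The entries of $\Lambda^t$ are then $L_t,\dots,L_{t-n+1}$. By (7), it suffices to show that $2\nu_{i_t}^{t-1}\ge(1-1/n)\lambda_t$.

For $t\le n$ we have $\nu_{i_t}^{t-1}=(1+\sum_{s<t}L_s)/n$ and $\lambda_t=L_t$. Hence

$$2nc\Big(2\nu_{i_t}^{t-1}-\frac{n-1}{n}\lambda_t\Big)=4c+2\sum_{s=1}^{t-1}s^2-(n-1)t^2=\frac{(n-t)\big((n-t)(n+2t)-1\big)}{3}\ge0 .$$

For $t\ge n$ there is equality, since

$$\nu_{i_t}^{t-1}=\frac1n+\frac1n\sum_{r=0}^{n-1}(L_{t-n+r}-L_{t-n})=\frac{(n-1)(2t-n)}{4c},\qquad \lambda_t=\frac{n(2t-n)}{2c}.$$

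This choice makes $\Lambda^t$ grow quickly but leaves $\alpha_t$ bounded. To obtain a large $\alpha_T$, we level the entries of $\Lambda$ during the last sweep.

Truncation preserves admissibility. Indeed, let $\Lambda\ge0$ satisfy $\alpha(\Lambda)\ge0$, with maximizer $\mu$ in (5), and let $L>0$. If $\mu\le L$, replacing $\Lambda_j$ by $\min(\Lambda_j,L)$ does not increase $|\Lambda_j-\mu|$. If $\mu>L$, then $(L-\Lambda_j)_+\le(L/\mu)(\mu-\Lambda_j)_+$, so that

$$\sum_j(L-\Lambda_j)_+^2\le (L/\mu)^2\,2\mu\le2L.$$

In both cases $\alpha(\min(\Lambda,L))\ge0$.

We truncate at $L=L_{T-n+1}$. All entries of $\Lambda^T$ then equal $L$, and $\alpha_T=2L+1/n$. Proposition 1 gives:

**Proposition 2.** *Let $T\ge n$. With unit weights, the cyclic order and $\lambda_t=L_{\min(t,\,T-n+1)}-L_{t-n}$, the scheme (8) satisfies, for every multiplier $x^*$,*
$$|z^T-z^*|\le\frac{\sqrt{c_n}}{T-n+1}\Big(\sum_{i}|x_i^*|^2\Big)^{1/2}.$$

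## 3 Lower bounds

### 3.1 A family of affine subspaces

Take $z^0=0$ and fix *masses* $m_1,\dots,m_T>0$. Let $i_1,\dots,i_T$ be an order, and let $b_1,\dots,b_T$ be orthogonal vectors with $|b_s|^2=m_s$. Write $\zeta_s(z)=\langle z,b_s\rangle/m_s$ and $\zeta_0\equiv1$. We let $g_i$ be the indicator function of

$$C_i=\{z\ :\ \zeta_s(z)=\zeta_{s-1}(z)\ \text{ for all } s\in\{1,\dots,T\}\text{ with } i_s\ne i\}. \tag{12}$$

Each equation belongs to $n-1\ge1$ of the sets, so $z^*=\sum_sb_s$.

Cut $\{1,\dots,T\}$ just before each time $t$ with $i_t=i$, and call the pieces the *windows* of $i$. The initial window, which precedes the first such time, may be empty. The projection onto $C_i$ acts as follows:

- it sets $\zeta_s=1$ on the initial window;
- it replaces $\zeta_s$ by its $m$-weighted mean on every other window;
- it leaves the component orthogonal to all the $b_s$ unchanged.

Suppose that $v$ is orthogonal to $b_t,\dots,b_T$. A window of $i_t$ starts at $t$, and on that window and the later ones the projection changes nothing. Therefore

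$$\text{the projection of } v \text{ onto } C_{i_t} \text{ depends only on } v,\ b_1,\dots,b_{t-1},\ i_1,\dots,i_t. \tag{13}$$

**Lemma 1.** *Given a method and masses $m$, there is a problem (12) on which the method uses the order defining the problem and has error at least $\sqrt{m_T}$.*

*Proof.* We build the problem while the method runs. When it submits $(i_t,\tau_t,v_t)$, we answer with the point determined by (13). We then choose $b_t$ orthogonal to $v_1,\dots,v_t$ and to $b_1,\dots,b_{t-1}$. For $t=T$, we also take $b_T$ orthogonal to the output $\hat z$, which is known at that stage.

Each $v_t$ is orthogonal to $b_t,\dots,b_T$, so all the answers are correct for the final sets. Since $\zeta_T(\hat z)=0$ and $\zeta_T(z^*)=1$, the error is at least $\sqrt{m_T}$. □

It remains to find a small multiplier. With $\Lambda^s$ as in (5), but with no sign condition on $\lambda$, let

$$G(\lambda,\mu)=\sum_{s=1}^Tm_s\Big(2\mu_s-\sum_jw_j(\Lambda_j^s-\mu_s)^2\Big),\qquad \Gamma(m)=\sup_{\lambda,\mu\in\mathbb R^T}G=\sup_{\lambda\in\mathbb R^T}\sum_{s=1}^Tm_s\alpha(\Lambda^s).$$

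**Lemma 2.** *The quadratic $G$ is strictly concave. At its maximizer, $\lambda\ge0$, $0<\mu_1\le\dots\le\mu_T$ and $\Lambda_j^s\le\mu_T$. Moreover*

$$\Gamma(m)=\sum_sm_s\mu_s=\sum_sm_s\sum_jw_j(\Lambda_j^s-\mu_s)^2, \tag{14}$$

*and problem (12) has a multiplier with $\|x^*\|_w^2=\Gamma(m)$.*

*Proof.* If the quadratic part of $G$ vanishes, all entries of $\Lambda^s$ equal $\mu_s$ for every $s$. Since $\Lambda^0=0$ and only one of the $n\ge2$ entries changes at a time, this forces $\lambda=\mu=0$. So $G$ is strictly concave.

Maximize $G$ over the closed cone $\{\lambda\ge0,\ 0\le\mu_1\le\dots\le\mu_T\}$. For fixed $\lambda\ge0$, the unconstrained maximizer in $\mu$ is $\mu_s=(1+\sum_jw_j\Lambda_j^s)/W$, which is positive and nondecreasing. For fixed nonnegative nondecreasing $\mu$, the unconstrained maximizer in $\lambda$ makes $\Lambda_j$ equal to the $m$-weighted mean of $\mu$ on each noninitial window of $j$. It therefore has $\lambda\ge0$ and $\Lambda_j^s\le\mu_T$.

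Both partial maximizations thus stay in the cone. Hence both partial gradients vanish at the maximizer over the cone, which is the global maximizer.

Differentiating $\theta\mapsto G(\theta\lambda,\theta\mu)$ at $\theta=1$ gives (14). With $\nu_j^s=w_j(\mu_s-\Lambda_j^s)$, stationarity in $\mu_s$ and in $\lambda_t$ reads

$$\sum_j\nu_j^s=1,\qquad\sum_{s\ge t}m_s\nu_{i_t}^s=0.$$

Let $x_j^*=-\sum_s\nu_j^sb_s$. The first relation says that $\sum_jx_j^*=z^0-z^*$. The second says that $x_j^*$ is orthogonal to $\sum_{s\ge t}b_s$ whenever $i_t=j$. These sums, together with the vectors orthogonal to all the $b_s$, span the direction of $C_j$. So $x_j^*\in\partial g_j(z^*)$, and $\|x^*\|_w^2=\Gamma(m)$ by (14). □

Multiplying all masses by a constant multiplies $m_T$ and the squared norms of the multipliers by that constant. We use this rescaling freely below.

### 3.2 The optimal error for a prescribed order

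Proposition 1 and Lemma 2 involve the same function $\alpha$, and the two bounds are dual to each other.

**Theorem 1.** *Fix weights $w$ and an order $i_1,\dots,i_T$, and let*

$$\Theta=\max\{\alpha(\Lambda^T)\ :\ \lambda\ge0,\ \ \alpha(\Lambda^t)\ge0\text{ for }1\le t\le T\}. \tag{15}$$

*Assume $\dim\mathcal X\ge2T+1$. On the problems having a multiplier with $\|x^*\|_w\le R$, the optimal error of deterministic methods following this order is exactly $R/\sqrt\Theta$. It is attained by (8), for any maximizer $\lambda$ of (15).*

*Proof.* Admissible parameters satisfy $\sum_t\alpha(\Lambda^t)\ge0$, so they form a compact set by the strict concavity in Lemma 2. The maximum in (15) is therefore attained, and Proposition 1 gives the upper bound.

At $\lambda=0$ all the $\alpha_t$ equal $1/W>0$. Hence the constraint for $t=T$ can be dropped, and Slater's condition holds. By Lagrange duality there are $\bar m_1,\dots,\bar m_{T-1}\ge0$ such that, with $\bar m_T=1$,

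$$\sup_{\lambda\ge0}\sum_s\bar m_s\alpha(\Lambda^s)=\Theta .$$

For $0<\epsilon<1$, the masses $m_s=(1-\epsilon)\bar m_s+\epsilon$ are positive and $m_T=1$. By Lemma 2, the supremum defining $\Gamma(m)$ is reached at some $\lambda\ge0$. Thus

$$\Gamma(m)\le(1-\epsilon)\Theta+\epsilon\,\Gamma(1,\dots,1).$$

After rescaling, Lemmas 1 and 2 give a problem in the class with error at least $R/\sqrt{\Gamma(m)}$. We let $\epsilon\to0$. □

### 3.3 Adaptive orders

When the method chooses its own order, we must fix the masses before the order is known. We therefore need a bound on $\Gamma(m)$ which holds for all orders. Take $w_j=1$, and let

$$\kappa_j=\frac{j(n-j)}{2c}\quad(0\le j\le n),\qquad\eta=\sqrt{\frac{n^2+1}{10}} .$$

We have $\sum_jj(n-j)=(n^3-n)/6$, $\sum_jj^2(n-j)^2=(n^5-n)/30$ and $\kappa_{j-1}-\kappa_j=(j-\frac{n+1}2)/c$. Hence

$$\sum_{j}\kappa_j=1,\qquad\sum_{j}\kappa_j^2=\frac{\eta^2}{c},\qquad\sum_{j=1}^n(\kappa_j-\kappa_{j-1})^2=\frac1c . \tag{16}$$

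Let $\Lambda_{(1)}\le\dots\le\Lambda_{(n)}$ be the entries of $\Lambda$ in increasing order, and define

$$\varphi^-(\Lambda)=\sum_{j=1}^{n-1}\kappa_j\Lambda_{(j)},\qquad\varphi^+(\Lambda)=\sum_{j=1}^{n-1}\kappa_j\Lambda_{(j+1)}.$$

The vectors $\Lambda^s$ and $\Lambda^{s-1}$ differ in at most one entry, so $\Lambda^s_{(j)}\le\Lambda^{s-1}_{(j+1)}$. Whatever the order,

$$\varphi^-(\Lambda^s)\le\varphi^+(\Lambda^{s-1}). \tag{17}$$

Next, suppose that $\sum_j\rho_j=1$. Writing $2\mu=2\sum_j\rho_j(\mu-\Lambda_{(j)})+2\sum_j\rho_j\Lambda_{(j)}$ in (5), we find

$$\alpha(\Lambda)\le\sum_{j=1}^n\rho_j^2+2\sum_{j=1}^n\rho_j\Lambda_{(j)}. \tag{18}$$

We now choose

$$M_s=\frac1{s-1+\eta}\quad(1\le s\le T),\qquad M_{T+1}=0,\qquad m_s=M_s-M_{s+1},$$

and apply (18) to $\Lambda^s$ with $m_s\rho_j=M_s\kappa_j-M_{s+1}\kappa_{j-1}$. We multiply by $m_s$ and sum over $s$. As $\Lambda^0=0$, the terms linear in $\Lambda$ add up to

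$$2\sum_{s=1}^T\big(M_s\varphi^-(\Lambda^s)-M_{s+1}\varphi^+(\Lambda^s)\big)=2\sum_{s=1}^TM_s\big(\varphi^-(\Lambda^s)-\varphi^+(\Lambda^{s-1})\big),$$

which is nonpositive by (17). For the other terms, (16) gives

$$m_s\sum_j\rho_j^2=\frac{m_s\eta^2}{c}+\frac{M_sM_{s+1}}{c\,m_s}.$$

Now $M_sM_{s+1}=m_s$ for $s<T$, and $\sum_sm_s=1/\eta$. So for every order,

$$\Gamma(m)\le\frac{T-1+\eta}{c},\qquad\text{while}\qquad m_T=\frac1{T-1+\eta}. \tag{19}$$

Rescaling and combining Lemmas 1 and 2 with Proposition 2, we obtain:

**Theorem 2.** *Assume $\dim\mathcal X\ge2T+1$. On the problems having a multiplier with $\sum_i|x_i^*|^2\le R^2$, the optimal error $\mathrm{err}_T$ of deterministic methods, with adaptive orders allowed, satisfies*

$$\frac{\sqrt{c_n}\,R}{T-1+\sqrt{(n^2+1)/10}}\ \le\ \mathrm{err}_T\ \le\ \frac{\sqrt{c_n}\,R}{T-n+1},\qquad c_n=\frac{n^3-n}{12}.$$

*The lower bound holds for $T\ge1$ and the upper bound for $T\ge n$.*

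Since $\eta-1\le n/3$, the number of evaluations needed for accuracy $\varepsilon$ lies between $\sqrt{c_n}R/\varepsilon-n/3$ and $\sqrt{c_n}R/\varepsilon+n$. In the worst case, no deterministic method saves more than $4n/3$ evaluations over the cyclic scheme, however small $\varepsilon$ is.

**Remark 2.** The hard problems are projections onto intersections of affine subspaces. By Remark 1, Theorems 1 and 2 therefore hold unchanged for affine subspaces, for convex sets, and for maximal monotone operators.

**Remark 3.** For $n=2$ the lower bound is attained. For $T\ge2$, alternate the two functions and take $\lambda_1=1+\sqrt2$, then $\lambda_t=4\nu_{i_t}^{t-1}$ for $1<t<T$, and $\lambda_T=2\nu_{i_T}^{T-1}$. By (7), $\alpha_t=0$ for $1\le t<T$, and $\nu_{i_t}^{t-1}=t-1+1/\sqrt2$ for $t\ge2$. Hence $\mathrm{err}_T=R/(1+\sqrt2(T-1))$.

### 3.4 Comparison with parallel methods

A *parallel* method works in rounds. In each round it submits one query for every function before it sees any of the answers.

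**Proposition 3.** *Let $\mathcal X$ be infinite-dimensional and $h=\lfloor n/2\rfloor$. On the class of Theorem 2, every deterministic parallel method with $k$ rounds has worst-case error at least $\sqrt{2h}\,R/(2k+\sqrt2)$.*

*Proof.* Consider the two sets (12) for two functions and the alternating order of length $k+1$. We use $h$ copies of each, and add the zero function if $n$ is odd.

After seeing the queries of round $r$, we choose $b_r$ orthogonal to all queries so far and to the previous $b_s$. By (13), applied with $t=r$ and $t=r+1$, the answers depend only on $b_1,\dots,b_r$. We finally choose $b_{k+1}$ in the same way, and also orthogonal to the output. The error is at least $\sqrt{m_{k+1}}$.

Dividing each block of the multiplier of Lemma 2 equally among its $h$ copies gives $\sum_i|x_i^*|^2=\Gamma(m)/h$. We conclude by (19) for two functions, where $c=1/2$ and $\eta=1/\sqrt2$. □

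As $\varepsilon\to0$, a parallel method thus needs more evaluations than the cyclic scheme by a factor of at least $\sqrt{3n^2/(n^2-1)}$ for even $n$, and $\sqrt{3n/(n+1)}$ for odd $n$. This factor is $2$ for $n=2$ and $3/2$ for $n=3$, and it tends to $\sqrt3$. The advantage of sequential updates found in [6] therefore persists for every $n$, against every deterministic parallel method. The usual guarantee for FISTA on (2), about $2n^{3/2}R/T$, is asymptotically more than $4\sqrt3$ times the optimal error.

## 4 Applications

### 4.1 Functions of different sizes

Assume now that $|x_i^*|\le R_i$, where $R_1\ge\dots\ge R_n>0$. Such a multiplier exists, for instance, when each $g_i$ is $R_i$-Lipschitz. Let

$$S=\Big(\sum_{i=2}^n\sqrt{R_i}\Big)^2 .$$

**Theorem 3.** *Let $T\ge n$ and $\dim\mathcal X\ge2T+1$. On the problems having a multiplier with $|x_i^*|\le R_i$ for all $i$, the optimal error of deterministic methods, with adaptive orders allowed, lies between $S/(400\,T)$ and $9S/T$.*

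*Proof of the upper bound.* For $i\ge2$, let $\ell_i=\lceil\sqrt{S/R_i}\,\rceil\le2\sqrt{S/R_i}$ and $w_i=R_i/\ell_i$. Put

$$P=\sum_{i\ge2}R_i\ell_i=\sum_{i\ge2}w_i\ell_i^2\le2S,\qquad w_1=\frac{4R_1^2}{P}.$$

Then $\|x^*\|_w^2\le5P/4$.

In round $r=1,2,\dots$ we evaluate $g_1$, and then each $g_i$, $i\ge2$, for which $\ell_i$ divides $r$. At each evaluation, $\lambda_t$ raises the corresponding entry of $\Lambda$ to $r^2/(4P)$. After every step of round $r$ we have $0\le\Lambda_1-\Lambda_i\le r\ell_i/(2P)$. Taking $\mu=\Lambda_1$ in (5),

$$\alpha\ge\frac{r^2}{2P}-\frac{r^2}{4P^2}\sum_{i\ge2}w_i\ell_i^2=\frac{r^2}{4P}.$$

So $\lambda$ is admissible, and Proposition 1 bounds the error by $\sqrt5P/r$.

Since $\sum_{i\ge2}1/\ell_i\le1$, the first $r$ rounds use at most $2r$ evaluations. Step $T$ thus belongs to a round $r\ge T/2$, and the error is at most $4\sqrt5\,S/T\le9S/T$. □

The lower bound rests on the following estimate. It expresses that many entries of $\Lambda$ cannot all stay close to $\mu$ when only one of them moves at a time.

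**Lemma 3.** *Let $T\ge n$, $m_s=1$ for $s<T$, and $m_T=T$. For any order and any weights, let $(\lambda,\mu)$ be the maximizer of Lemma 2. Put $D=\mu_T$ and $a_i^2=\sum_sm_s(\Lambda_i^s-\mu_s)^2$, with $a_i\ge0$, and let $a_k$ be the smallest $a_i$. Then*
$$\sum_{i\ne k}\frac1{a_i}\le\frac{144\sqrt T}{D}.$$

*Proof.* The sequence $\beta_s=\Lambda_k^s$ is nondecreasing, with values in $[0,D]$. For $1\le t\le T$, let

$$u_t=\max\Big\{\frac DT,\ \max_{0\le s\le T,\ s\ne t}\frac{|\beta_s-\beta_t|}{|s-t|}\Big\}.$$

We first bound $u$ by the covering argument of the Hardy–Littlewood inequality. Let $\theta\ge D/T$. Each $t$ with $u_t>\theta$ lies in an interval with integer endpoints on which $\beta$ increases by more than $\theta$ times the length. Keep a subfamily of these intervals with the same union, covering no point more than twice. Its total length is at most $2D/\theta$, so it contains at most $4D/\theta$ integers. The $j$-th largest $u_t$ is therefore at most $4D/j$, and

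$$\sum_{t=1}^T\sqrt{u_t}\le4\sqrt{DT}. \tag{20}$$

The indices with $a_i\ge D\sqrt T/4$ contribute at most $4n/(D\sqrt T)\le4\sqrt T/D$ to the sum in the lemma. Fix any other $i\ne k$. Since $m_T=T$, we have $\Lambda_i^T\ge3D/4$. Let $\delta_s=\Lambda_i^s-\beta_s$, so that $\sum_sm_s\delta_s^2\le4a_i^2$.

Consider a time $t$ with $i_t=i$ and $\lambda_t>0$. Then $\beta_t=\beta_{t-1}$ and $\delta_t-\delta_{t-1}=\lambda_t$. We attach to $t$ an interval $I_t$ of times.

- If $\delta_t\ge\lambda_t/2$, let $I_t=\{s\ge t:\beta_s-\beta_t\le\lambda_t/4\}$. On $I_t$ we have $\delta_s\ge\lambda_t/4$. If $T\in I_t$, its mass is at least $T\ge D/u_t\ge\lambda_t/u_t$. Otherwise, let $s$ be the first later index outside $I_t$. The mass is then $s-t\ge\lambda_t/(4u_t)$.

- Otherwise $\delta_{t-1}<-\lambda_t/2$, and we let $I_t=\{s<t:\beta_t-\beta_s\le\lambda_t/4\}$. On $I_t$ we have $\delta_s\le-\lambda_t/4$. Thus $0\notin I_t$, while $t-1\in I_t$. If $s$ is the last earlier index outside $I_t$, the mass is $t-1-s\ge(t-s)/2\ge\lambda_t/(8u_t)$.

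Suppose that $s$ lies in $I_{t_1},\dots,I_{t_q}$, with $t_1<\dots<t_q$. These intervals are all of the same kind, determined by the sign of $\delta_s$. For the first kind, monotonicity of $\Lambda_i$ gives

$$\delta_s\ge\lambda_{t_1}/4+\lambda_{t_2}+\dots+\lambda_{t_q}.$$

For the second kind, it gives

$$-\delta_s\ge\lambda_{t_1}+\dots+\lambda_{t_{q-1}}+\lambda_{t_q}/4.$$

In both cases $\delta_s^2\ge\frac1{16}\sum_l\lambda_{t_l}^2$. Summing against the masses,

$$\sum_{t:\,i_t=i}\frac{\lambda_t^3}{u_t}\le128\sum_sm_s\delta_s^2\le512\,a_i^2 .$$

By Hölder's inequality,

$$\frac{3D}4\le\sum_{t:\,i_t=i}\lambda_t\le(512\,a_i^2)^{1/3}\Big(\sum_{t:\,i_t=i}\sqrt{u_t}\Big)^{2/3}.$$

Hence $a_i>0$ and $1/a_i\le35\,D^{-3/2}\sum_{t:\,i_t=i}\sqrt{u_t}$. By (20), these indices contribute at most $140\sqrt T/D$. □

*Proof of the lower bound in Theorem 3.* Use the masses of Lemma 3, and let $K=400\,T^{3/2}/S$. We claim that for every order, problem (12) has a multiplier with $|x_i^*|<KR_i$ for all $i$. Dividing the masses by $K^2$ and applying Lemma 1 then gives an error of at least $\sqrt T/K=S/(400\,T)$.

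Suppose that the claim fails. The multipliers form a convex set, so by separation there are $\theta_i\ge0$ with sum $1$ such that every multiplier satisfies

$$\sum_i\theta_i\frac{|x_i^*|^2}{R_i^2}\ge K^2.$$

Take $w_i=R_i^2/(\theta_i+\frac1{2n})$. Then $\sum_iR_i^2/w_i=3/2$, and Lemma 2 shows that $\Gamma=\Gamma(m)\ge K^2$.

On the other hand, (14) gives $\Gamma=\sum_iw_ia_i^2$ and $\Gamma\le2TD$. Using the Cauchy–Schwarz inequality twice, and Lemma 3,

$$S\le\Big(\sum_{i\ne k}\sqrt{R_i}\Big)^2\le\Big(\sum_{i\ne k}R_ia_i\Big)\Big(\sum_{i\ne k}\frac1{a_i}\Big)\le\sqrt{\frac{3\Gamma}2}\ \frac{144\sqrt T}{D}\le\frac{353\,T^{3/2}}{\sqrt\Gamma}.$$

So $\sqrt\Gamma<K$, a contradiction. □

**Remark 4.** The lower bound also holds for $R_i$-Lipschitz functions. Replace the indicator of $C_i$ by $R_i\operatorname{dist}(\cdot,C_i)$. Its proximity operator at $v$ is determined by $v$ and the projection of $v$, so Lemma 1 is unaffected. Since $|x_i^*|\le R_i$, relation (3) still holds.

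**Remark 5.** Take $R_1=R_2=1$ and $R_i=n^{-2}$ for $i\ge3$. Then $S\le4$, and the scheme above has error at most $36/T$. A cyclic or parallel method, run for $k$ full sweeps, spends only $2k$ of its $T=nk$ evaluations on $g_1$ and $g_2$. By Theorem 3 for these two functions, with the others equal to zero, its worst-case error is at least $n/(800\,T)$.

### 4.2 Splitting the total variation into chains

In anisotropic total variation denoising, $z^0$ is the noisy image and $g_i$ is a multiple of the variation along the $i$-th axis. Each proximity operator consists of independent one-dimensional problems, which can be solved in linear time for any step; see [6, Section 4.1]. In three dimensions, Chambolle and Pock keep a convergence guarantee by grouping two directions into one parallel block. The scheme (8) needs no grouping, and it has a simple version which does not require $T$ in advance.

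The proof of (11) uses only the recursion (7) and the sign of the $\alpha_t$. We may therefore start (7) from $\alpha_0=0$, and Proposition 1 remains true. With unit weights and $\lambda_t=2\nu_{i_t}^{t-1}/\pi_{i_t}$, we keep $\alpha_t=0$ and have $\sigma_t=\nu_{i_t}^{t-1}$.

Let $n=3$, use the cyclic order, and write $h_t=3\nu_{i_t}^{t-1}$. A step changes the sign of $\nu_{i_t}$ and adds its former value to the other two entries. As the entries sum to $1$, we get $h_{t+2}=h_t+3$. So $(h_t)=(1,2,4,5,7,8,\dots)$.

Starting from $Y_1=Y_2=Y_3=z^0$, where $Y_j=3y_j$, step $t$ with $i=i_t$ reads

$$z^t=\operatorname{prox}_{3g_i/h_t}(Y_i/h_t),\qquad Y_i\leftarrow Y_i-2h_tz^t,\qquad Y_j\leftarrow Y_j+h_tz^t\quad(j\ne i). \tag{21}$$

Since $\alpha_{t-1}=0$, the point $z^t$ does not depend on $\lambda_t>0$. To estimate it we may thus halve $\lambda_t$, which gives $\alpha_t=h_t^2/6$. With $R^2=\sum_i|x_i^*|^2$, we obtain for every $t\ge1$

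$$|z^t-z^*|\le\frac{\sqrt6\,R}{h_t}\le\frac{2\sqrt6\,R}{3t-2}.$$

The table gives the leading constant $C$ in the resulting guarantees $|z^T-z^*|\lesssim CR/T$.

| | $n=2$ | $n=3$ |
|---|---|---|
| FISTA on (2) | $5.66$ | $10.39$ |
| Alternating schemes of [6] | $4$ | $8.49$ |
| Scheme (21) | – | $1.63$ |
| Proposition 2 | $0.71$ | $1.41$ |

The estimates of [6] involve only $n-1$ blocks of $x^*$, whose joint norm we have bounded by $R$. These figures are worst-case guarantees, not measured iteration counts. By Theorem 2, no deterministic method can improve the last row for general convex functions.
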